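\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand\K{\mathbf{K}}
\newcommand\M{\mathbf{M}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}
\newcommand\cT{\mathcal{T}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\N{\mathbb{N}}
\newcommand\PA{\mathrm{PA}}
\newcommand\eps{\varepsilon}
\newcommand\lea{<^+}

\begin{document}

\title{Exact Kolmogorov Complexities Without the Halting Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sound theory that proves many values of prefix complexity $\K$ is known to share much information with the halting sequence. We show that this information need not decide halting. For every optimal machine and every $\eps>0$, some complete consistent extension of Peano arithmetic does not compute the halting sequence and yet, for infinitely many $n$, proves the true complexity of a $1-\eps$ fraction of the $n$-bit strings, among them one of maximal complexity. This gives a negative answer to Calude's question whether every infinite set of strings of maximal complexity computes the halting sequence.

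For provably optimal machines, we characterize the oracles that compute a completion with infinitely many true values of $\K$. Above the halting sequence, they are exactly the oracles that compute a 2-random sequence. The proof rests on a randomized form of the low for $\Omega$ basis theorem. Neither $\eps$ nor the randomness can be dropped: an infinite table of true values computes the halting sequence if it is limit computable, or if the fraction of $n$-bit strings that it covers has upper limit $1$.
\end{abstract}

\section{Introduction}

By G\"odel's theorem, a sound and effectively axiomatized extension of Peano arithmetic ($\PA$) leaves some true $\Pi_1$ sentence unproved. Chaitin \cite{Cha74} found such sentences among the lower bounds on Kolmogorov complexity. One consequence is that a theory of this kind determines the prefix complexity $\K(x)$ of only finitely many strings $x$.

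Call a set of pairs $(x,\K(x))$ a \emph{table}, and let $\ch$ be the halting sequence. Epstein \cite{Eps20} showed that a table $X$ with $2^n$ entries has information $\I(X;\ch)=\K(X)-\K(X|\ch)$ at least $n-O(\log n)$. From Levin's independence postulate \cite{Lev13} he concluded that theories proving large tables are physically out of reach. This suggests that knowing many values of $\K$ amounts to solving the halting problem. Is that so? Does an infinite table compute $\ch$, and does it prove every true $\Pi_1$ sentence?

The computational question was raised by Kjos-Hanssen, Merkle and Stephan \cite[Remark 4.4]{KMS11}, alongside the following question, which they report as open. A string has \emph{maximal complexity} if no string of the same length has greater prefix complexity.
\begin{quote}
\textbf{Question (Calude).} \textit{Does every infinite set of strings of maximal complexity compute $\ch$?}
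\end{quote}
They proved that the answer is yes for sets that contain a string of every length. To our knowledge no full answer has been published. Our first result answers all of these questions in the negative. A \emph{completion} is a complete consistent extension of $\PA$.

\medskip
\noindent\textbf{Theorem.} \textit{For every optimal machine and every $\eps>0$, there is a completion that does not compute $\ch$ and that, for infinitely many $n$, proves the true complexity of more than $(1-\eps)2^n$ strings of length $n$, including one of maximal complexity. It computes an infinite set of strings of maximal complexity.}
\medskip

This is Theorem \ref{thr:exact} with Corollary \ref{cor:calude}. We then determine exactly what it takes to build a completion that is right about $\K$ infinitely often. Here the optimality of the machine must be provable in $\PA$, as it is for the usual machines. An oracle is \emph{low for $\Omega$} if Chaitin's $\Omega$ is random relative to it, and a sequence is \emph{2-random} if it is random relative to $\ch$.

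\medskip
\noindent\textbf{Theorem.} \textit{Fix a provably optimal machine. An oracle computes a completion that proves infinitely many true values of $\K$ if and only if it computes a completion that is low for $\Omega$. For an oracle that computes $\ch$, this holds if and only if it computes a 2-random sequence.}
\medskip

This is Theorem \ref{thr:char}. Thus $\ch$, which computes every value of $\K$, cannot fit infinitely many of them into a complete theory, and what it lacks is precisely a supply of random bits. The main step is a basis theorem of independent interest (Theorem \ref{thr:basis}).

\medskip
\noindent\textbf{Theorem.} \textit{If $R$ is 2-random, then every nonempty $\Pi^0_1$ class of binary sequences has a member that is low for $\Omega$ and computable from $\ch\oplus R$.}
\medskip

The last result (Theorem \ref{thr:sharp}) shows that the examples are extremal, even among incomplete theories.

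\medskip
\noindent\textbf{Theorem.} \textit{Let $X$ be an infinite table with finite subsets $Y$ for which $\K(Y|\ch)/|Y|$ is arbitrarily small. Then $X$ computes $\ch$. If the machine is provably optimal, $\PA+X$ proves every true $\Pi_1$ sentence.}
\medskip

So in an infinite table that does not compute $\ch$, any $N$ entries have complexity at least linear in $N$, even given $\ch$. It follows that the fraction $1-\eps$ above cannot be made to approach $1$, and that no example is limit computable.

As for related work, Bienvenu, Romashchenko, Shen, Taveneaux and Vermeeren \cite{BRS14} studied lower bounds on plain complexity as axioms. All of the true bounds together prove every true $\Pi_1$ sentence, while suitable large families of them do not. Bienvenu, Downey, Nies and Merkle \cite{BDNM15} showed that the set of \emph{all} arguments at which a computable upper bound on $\K$ is tight to within a given constant is finite or computes $\ch$. Completions that are low for $\Omega$ were used by Simpson and Stephan \cite{SS15} to characterize $\K$-triviality.

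The proof of Theorem \ref{thr:exact} is short. It combines Miller's characterization of lowness for $\Omega$ \cite{Mil09} with compression functions in the style of \cite{NST05} and an upper limit argument that removes the additive error. Its final step, passing to an oracle that is $\PA$-complete relative to the first one, was proposed in \cite{KMS11} for an approximate version of Calude's question due to Nies. Downey, Hirschfeldt, Miller and Nies \cite{DHMN05} obtained low for $\Omega$ members of $\Pi^0_1$ classes by minimizing the relativized halting probability. Theorem \ref{thr:basis} perturbs this minimization at random, as in the isolation lemma of \cite{MVV87}, and shows that lowness survives. Theorem \ref{thr:sharp} builds on the random hitting sets of \cite{Lev16,Eps20}.

\section{Conventions}

Strings are identified with natural numbers, and $\|x\|$ is the length of $x$. We write $f\lea g$ for $f\le g+O(1)$. The complexity $\K$ is defined by an arbitrary optimal prefix-free machine $U$. We call $U$ \emph{provably optimal} if $\PA$ proves that $U$ is prefix-free and, for each machine $V$ that $\PA$ proves prefix-free, there is a $c$ such that $\PA$ proves ``for all $p,x$, if $V(p)=x$ then $\K(x)\le\|p\|+c$''. This is assumed only where stated.

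Complexity $\K(x|Z)$ relative to a sequence $Z$ is defined by a standard universal oracle machine $W$, which $\PA$ proves prefix-free for every oracle. The version $\K_t(x|Z)\le\infty$ allows only programs of length at most $t$ that halt within $t$ steps and read only the first $t$ bits of $Z$. The approximation to $\ch$ after $t$ steps is $\ch_t$. Random means Martin-L\"of random. Standard facts used without a reference can be found in \cite{DH10}.

By the coding theorem, a nonnegative lower semicomputable function with a finite sum is $O(2^{-\K(x)})$, and likewise relative to an oracle. Let $\M(n)=\max_{\|x\|=n}\K(x)$. The coding theorem and the bound $\M(n)\lea n+\K(n)$ give a constant $c$ with
\begin{equation}\label{eq:level}
2^{-\K(n)-c}\ \le\ 2^{n-\M(n)}\ \le\ \sum_{\|x\|=n}2^{-\K(x)}\ \le\ 2^{-\K(n)+c}.
\end{equation}

For a table $X$, the theory $\PA+X$ has the additional axioms ``$\K(x)=k$'' for $(x,k)\in X$. A theory is \emph{$\Pi_1$-complete} if it proves every true $\Pi_1$ sentence. A completion is identified with its set of theorems, so a $\Pi_1$-complete completion computes $\ch$. Since $\PA$ verifies every halting computation, a completion $\cT$ proves ``$\K(x)=k$'' for exactly one numeral $k$. We denote it by $\K_\cT(x)$. The function $\K_\cT$ is computable from $\cT$, and $\K_\cT\le\K$.

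An oracle is \emph{$\PA$-complete relative to $B$} if it computes a member of every nonempty $\Pi^0_1(B)$ subclass of $\{0,1\}^\infty$. Such an oracle computes $B$. It is equivalent to compute a set separating the machines that output $0$ with oracle $B$ from those that output $1$. For computable $B$ we say \emph{$\PA$-complete}, and this is equivalent to computing a completion.

Lowness for $\Omega$ is inherited downward under Turing reducibility. Since $\ch$ computes $\Omega$, no oracle that is low for $\Omega$ computes $\ch$. There are $\PA$-complete sequences that are low for $\Omega$, by \cite{DHMN05} or by Theorem \ref{thr:basis} below.

\begin{lmm}[\cite{Mil09}]\label{lmm:miller}
$Z$ is low for $\Omega$ if and only if $\liminf_x\,(\K(x)-\K(x|Z))<\infty$.
\end{lmm}

\begin{lmm}[\cite{Sim77}]\label{lmm:dense}
Every $\PA$-complete sequence is $\PA$-complete relative to some $\PA$-complete sequence.
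\end{lmm}

\begin{lmm}[\cite{Kuc85}, relativized]\label{lmm:tail}
If $\cD$ is a $\Pi^0_1(\ch)$ class of positive measure, then every 2-random sequence has a tail in $\cD$.
\end{lmm}

\begin{lmm}[\cite{NST05}]\label{lmm:two}
A random sequence that is low for $\Omega$ is 2-random.
\end{lmm}

\section{Results}

A completion can err about $\K$ only by underestimating it, and each error at least doubles a term $2^{-\K(x)}$. So a sufficiently tight upper bound on a sum of such terms forces most of them to be exact.

\begin{thr}\label{thr:exact}
Let $Z$ be $\PA$-complete and low for $\Omega$, and let $\eps\in(0,1)$ be rational. Then $Z$ computes a completion $\cT$ such that, for infinitely many $n$,
\begin{enumerate}
\item[(i)] $\max_{\|x\|=n}\K_\cT(x)=\M(n)$, and
\item[(ii)] $\K_\cT(x)=\K(x)$ for more than $(1-\eps)2^n$ strings $x$ of length $n$.
\end{enumerate}
\end{thr}

\begin{proof}
By Lemma \ref{lmm:dense}, $Z$ is $\PA$-complete relative to a $\PA$-complete sequence $B$. As $Z$ computes $B$, this $B$ is low for $\Omega$. The functions $f:\N\to\N$ with $f\le\K$ and $\sum_n2^{-f(n)}\le1$ form a computably bounded $\Pi^0_1$ class, which contains $\K$. Hence $B$ computes such an $f$. The coding theorem gives $\K(n|B)\lea f(n)$, so by Lemma \ref{lmm:miller},
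\begin{equation}\label{eq:tight}
0\le\liminf_n\,(\K(n)-f(n))<\infty.
\end{equation}
Define
\begin{equation}\label{eq:m}
m(n)=2^{n-\M(n)}+\sum_{\|x\|=n}2^{-\K(x)}.
\end{equation}
By (\ref{eq:level}) and (\ref{eq:tight}), the number $\lambda=\limsup_n m(n)2^{f(n)}$ is positive and finite. By (\ref{eq:level}) there is also a $\delta>0$ with $\delta m(n)\le\eps2^{n-\M(n)}$ for all $n$. Choose a rational $a$ with $\lambda<a<(1+\delta)\lambda$. For some $n_0$ we then have
\begin{align}
m(n)&\le a2^{-f(n)}&&\text{for all }n\ge n_0,\label{eq:axiom}\\
a2^{-f(n)}&<(1+\delta)m(n)&&\text{for infinitely many }n.\label{eq:close}
\end{align}

For each $n\ge n_0$, add the inequality (\ref{eq:axiom}) to $\PA$ as an axiom. Its left side is expressed by formula (\ref{eq:m}), and its right side is written as an explicit fraction. These axioms are true and are computable from $B$. The completions containing them therefore form a nonempty $\Pi^0_1(B)$ class, and $Z$ computes one of them, $\cT$.

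Let $\M_\cT$ and $m_\cT$ be defined like $\M$ and $m$, with $\K_\cT$ in place of $\K$. For each $n$, the theory $\cT$ proves that $m(n)$ has the value $m_\cT(n)$. By consistency, $m_\cT(n)\le a2^{-f(n)}$ for $n\ge n_0$. So by (\ref{eq:close}), infinitely many $n$ satisfy
\begin{equation}\label{eq:excess}
m_\cT(n)-m(n)<\delta m(n)\le\eps2^{n-\M(n)}.
\end{equation}
Fix such an $n$. Each term of $m_\cT(n)$ is at least the corresponding term of $m(n)$. If $\M_\cT(n)<\M(n)$, the first term alone contributes at least $2^{n-\M(n)}$ to the difference, contrary to (\ref{eq:excess}). This proves (i). Each $x$ of length $n$ with $\K_\cT(x)<\K(x)$ contributes at least $2^{-\K(x)}\ge2^{-\M(n)}$. By (\ref{eq:excess}) there are fewer than $\eps2^n$ such strings, which proves (ii).
\end{proof}

\begin{cor}\label{cor:calude}
The completion $\cT$ of Theorem \ref{thr:exact} computes an infinite set $S$ of strings of maximal complexity. It also computes a table $X$ that covers $S$ and, for infinitely many $n$, covers more than $(1-\eps)2^n$ strings of length $n$. None of $\cT$, $S$, $X$ computes $\ch$, and the sound theory $\PA+X$ is not $\Pi_1$-complete.
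\end{cor}

\begin{proof}
Since $\K_\cT\le\K$, the equality $\K_\cT(x)=\K(x)$ holds exactly when $x$ has a program of length at most $\K_\cT(x)$. Condition (i) holds exactly when every string of length $n$ has a program of length at most $\M_\cT(n)$. So $\cT$ enumerates the lengths satisfying (i) and (ii), and hence computes an infinite set $L$ of them.

For $n\in L$, put into $S$ the first string $x_n$ of length $n$ with $\K_\cT(x_n)=\M_\cT(n)$. Then $\M(n)=\K_\cT(x_n)\le\K(x_n)\le\M(n)$, so $x_n$ has maximal complexity. Next, search until the equality $\K_\cT(x)=\K(x)$ has been confirmed for $x_n$ and for more than $(1-\eps)2^n$ strings of length $n$. Put the confirmed pairs into $X$. Both $S$ and $X$ are computable from $\cT$.

The completion $\cT$ is low for $\Omega$, so it does not compute $\ch$. In particular it is not $\Pi_1$-complete, and neither is its subtheory $\PA+X$.
\end{proof}

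We turn to the problem of finding an oracle $Z$ as in Theorem \ref{thr:exact}.

\begin{thr}\label{thr:basis}
If $\cC\subseteq\{0,1\}^\infty$ is a nonempty $\Pi^0_1$ class and $R$ is 2-random, then $\ch\oplus R$ computes a member of $\cC$ that is low for $\Omega$.
\end{thr}

\begin{proof}
We first treat $R$ as a uniformly distributed random variable. Split its bits into the binary expansions of independent uniform reals $r=(r_0,r_1,\dots)$ in $[0,1]$. For $Z\in\{0,1\}^\infty$ let
$$
\Psi(Z)=\sum_x2^{-\K(x|Z)},\qquad
\Psi_s(Z)=\sum_{x<s}2^{-\K_s(x|Z)},\qquad
L_r(Z)=\sum_i2^{-i-1}r_iZ(i).
$$
All three lie in $[0,1]$, and $\Psi_s$ increases pointwise to $\Psi$. The desired member of $\cC$ will be the one that minimizes $\Psi+L_r$.

\medskip\noindent\emph{The minimum.}
Write $\cC$ as the set of paths of a computable tree, and let $\cC_s$ consist of the sequences whose first $s$ bits lie in the tree. Put
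$$
F_s(r)=\min_{Z\in\cC_s}\big(\Psi_s(Z)+L_r(Z)\big),\qquad F(r)=\sup_sF_s(r).
$$
Then $0\le F_s\le F_{s+1}\le2$. The minimum defining $F_s$ is attained at a sequence that is zero after its first $s$ bits. So $F_s$ is the minimum of finitely many rational affine functions of $r_0,\dots,r_{s-1}$, and these can be computed from $s$.

The sets $\{Z\in\cC_s:\Psi_s(Z)+L_r(Z)\le F(r)\}$ are nonempty, compact and decreasing in $s$. A point of their intersection lies in $\cC$ and has $\Psi+L_r\le F(r)$. On the other hand, every point of $\cC$ has $\Psi+L_r\ge F_s(r)$ for all $s$. Therefore
$$
F(r)=\min_{Z\in\cC}\big(\Psi(Z)+L_r(Z)\big).
$$
If $r'$ is rational with finite support, then $F(r')$ is the limit of a computable nondecreasing sequence, so $\ch$ computes it to any precision. Moreover $|F(r)-F(r')|\le\sum_i2^{-i-1}|r_i-r'_i|$. Hence $\ch\oplus R$ computes $F(r)$, uniformly in an index for $\cC$.

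\medskip\noindent\emph{The minimizer.}
Let $F^{i,j}(r)$ be the minimum of $\Psi+L_r$ over the $\Pi^0_1$ class $\{Z\in\cC:Z(i)=j\}$. The following procedure with oracle $\ch\oplus R$ defines a bit $Z_r(i)$. Ask $\ch$ whether the class for $j=0$ or for $j=1$ is empty, and if so, output the other value of $j$. Otherwise approximate $F^{i,0}(r)$ and $F^{i,1}(r)$ until they are seen to differ, and output the $j$ with the smaller minimum.

Suppose both classes are nonempty, and fix all coordinates of $r$ except $r_i$. Then $F^{i,0}$ is constant and $F^{i,1}$ is strictly increasing in $r_i$, so they agree for at most one value of $r_i$. Thus, with probability one, the procedure halts for every $i$. Whenever it does, $Z_r$ is the unique minimizer of $\Psi+L_r$ on $\cC$.

\medskip\noindent\emph{Lowness.}
Since $Z_r\in\cC_s$, we have $F_s(r)\le\Psi_s(Z_r)+L_r(Z_r)$. Subtract this from $F(r)=\Psi(Z_r)+L_r(Z_r)$. The perturbation cancels, and we obtain
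\begin{equation}\label{eq:envelope}
\sum_{x\ge s}2^{-\K(x|Z_r)}\ \le\ \Psi(Z_r)-\Psi_s(Z_r)\ \le\ F(r)-F_s(r).
\end{equation}
The expectations $a_s=\E F_s(r)$ are uniformly computable reals, with no oracle. They are nondecreasing and bounded. By the coding theorem there is a constant $C$ with $a_{s+1}-a_s\le C2^{-\K(s)}$ for all $s$. Taking expectations in (\ref{eq:envelope}) gives
\begin{equation}\label{eq:tails}
\E\sum_{x\ge s}2^{-\K(x|Z_r)}\ \le\ \sum_{x\ge s}(a_{x+1}-a_x)\ \le\ C\sum_{x\ge s}2^{-\K(x)}.
\end{equation}
Let $g_s(r)=\inf_{x\ge s}2^{\K(x)-\K(x|Z_r)}$. The sum under the expectation in (\ref{eq:tails}) is at least $g_s(r)\sum_{x\ge s}2^{-\K(x)}$, so $\E g_s\le C$. By monotone convergence, $\lim_sg_s(r)$ is finite with probability one. By Lemma \ref{lmm:miller}, $Z_r$ is low for $\Omega$ with probability one.

\medskip\noindent\emph{Every 2-random sequence.}
For $k\in\N$, say that $R$ \emph{fails at $k$} if, for some $n$ and $t$, the procedure defines the first $t$ bits of $Z_r$ and these bits give $\K_t(\Omega[n]\,|\,Z_r)<n-k$. Here $\Omega[n]$ denotes the first $n$ bits of $\Omega$. Since $\ch$ computes $\Omega$, the sequences that do not fail at $k$ form a $\Pi^0_1(\ch)$ class $\cD_k$. By the previous step and the Levin--Schnorr theorem, $\bigcup_k\cD_k$ has measure one. Fix $k$ such that $\cD_k$ has positive measure.

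Now let $R$ be 2-random. By Lemma \ref{lmm:tail}, after deleting finitely many initial bits we may assume that $R\in\cD_k$. For each $i$, the sequences on which the procedure defines bit $i$ form a $\Sigma^0_1(\ch)$ class of measure one, and such a class contains every 2-random sequence. So $Z_r$ is total, belongs to $\cC$, and is computable from $\ch\oplus R$. Since $R\in\cD_k$, we have $\K(\Omega[n]\,|\,Z_r)\ge n-k$ for all $n$. Thus $Z_r$ is low for $\Omega$.
\end{proof}

\begin{thr}\label{thr:char}
Let $U$ be provably optimal. The following are equivalent for an oracle $A$.
\begin{enumerate}
\item[(a)] $A$ computes a completion $\cT$ with $\K_\cT(x)=\K(x)$ for infinitely many $x$.
\item[(b)] $A$ computes a completion $\cT$ with $\liminf_x\,(\K(x)-\K_\cT(x))<\infty$.
\item[(c)] $A$ computes a sequence that is $\PA$-complete and low for $\Omega$.
\end{enumerate}
They imply the following condition, and are equivalent to it if $A$ computes $\ch$.
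\begin{enumerate}
\item[(d)] $A$ computes a 2-random sequence.
\end{enumerate}
\end{thr}

\begin{proof}
Clearly (a) implies (b), and Theorem \ref{thr:exact} shows that (c) implies (a). There is a nonempty $\Pi^0_1$ class of random sequences, so a sequence as in (c) computes a random sequence that is low for $\Omega$. By Lemma \ref{lmm:two}, (c) implies (d). If $A$ computes $\ch$, then (d) implies (c) by Theorem \ref{thr:basis}, applied to the class of completions. It remains to derive (c) from (b). Let $\cT$ be as in (b).

Suppose first that $\cT$ is $\Pi_1$-complete. Then $\cT$ proves the true value of every bit of $\ch$, and so it verifies every halting computation with oracle $\ch$. Consider the machines that, according to $\cT$, output $0$ with oracle $\ch$. This set contains the machines that really output $0$ and omits those that really output $1$. Hence $A$ is $\PA$-complete relative to $\ch$. It computes $\ch$, and it computes a 2-random sequence because some nonempty $\Pi^0_1(\ch)$ class consists of such sequences. As shown above, (c) follows.

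Suppose now that $\cT$ is not $\Pi_1$-complete. Being complete, $\cT$ proves that some machine $Q$ halts, although $Q$ does not halt. Let $\tau$ be the formal expression for the running time of $Q$. Then $\cT$ proves $\tau>t$ for each numeral $t$. Let $Z_t(i)$ be $1$ if the $i$th machine outputs $0$ within $t$ steps, and $0$ otherwise. Let $Z(i)$ be the value that $\cT$ assigns to $Z_\tau(i)$. The sequence $Z$ is computable from $\cT$. We have $Z(i)=1$ if the $i$th machine outputs $0$, and $Z(i)=0$ if it outputs $1$. So $Z$ is $\PA$-complete.

Let $V$ be the machine that, on input $p$, runs $Q$ to find $\tau$ and then simulates $W$ on $p$ with oracle $Z_\tau$. In reality $V$ never halts. But $\PA$ proves that $V$ is prefix-free, so provable optimality supplies a constant $c$ for $V$. If $W$ with oracle $Z$ outputs $x$ on input $p$, the computation reads finitely many bits of $Z$, and $\cT$ proves that $Z_\tau$ has those bits. So $\cT$ proves $V(p)=x$, and hence proves $\K(x)\le\|p\|+c$. Therefore $\K_\cT(x)\le\K(x|Z)+c$ for all $x$, and
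$$
\liminf_x\,(\K(x)-\K(x|Z))\ \le\ \liminf_x\,(\K(x)-\K_\cT(x))+c\ <\ \infty.
$$
By Lemma \ref{lmm:miller}, $Z$ is low for $\Omega$.
\end{proof}

We finish with the limits of these constructions. Let $P_t$ be the finite set of pairs $(U(p),\|p\|)$ such that $\|p\|\le t$ and $U(p)$ halts within $t$ steps. Every table is contained in $\bigcup_tP_t$. For a pair $\pi$ in this union, let $t(\pi)$ be the least $t$ with $\pi\in P_t$. Give the pair $(x,k)$ the \emph{weight} $2^{-k}$, so that each $P_t$ has total weight at most $1$. Call a set $Y$ \emph{$d$-simple at time $t$} if
$$
Y\subseteq P_t\qquad\text{and}\qquad |Y|\ge2^d\big(\K_t(Y|\ch_t)+d\big).
$$
This is a decidable property of $Y$, $d$ and $t$.

\begin{lmm}\label{lmm:hit}
For all $d\ge1$ and $s$, there is a set $D\subseteq P_s$ of weight at most $2^{1-d}$ that meets $Y\cup\{\pi\}$ whenever $\pi\in P_s$ and $Y$ is $d$-simple at time $t(\pi)$.
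\end{lmm}

\begin{proof}
Form $D_0$ by keeping each element of $P_s$ independently with probability $2^{-d}$. Its expected weight is at most $2^{-d}$. Call $t\le s$ \emph{bad} if $D_0$ misses some set that is $d$-simple at time $t$. We have $(1-2^{-d})^{2^d}\le1/2$. Summing over the sets $Y$ that are $d$-simple at time $t$, and using Kraft's inequality,
$$
\Pr(t\text{ is bad})\ \le\ \sum_Y(1-2^{-d})^{|Y|}\ \le\ \sum_Y2^{-\K_t(Y|\ch_t)-d}\ \le\ 2^{-d}.
$$
So $D_1=\{\pi\in P_s:t(\pi)\text{ is bad}\}$ also has expected weight at most $2^{-d}$. The set $D=D_0\cup D_1$ always meets the required sets, and for some outcome its weight is at most $2^{1-d}$.
\end{proof}

\begin{thr}\label{thr:sharp}
Let $X$ be an infinite table such that $\inf_Y\K(Y|\ch)/|Y|=0$, where $Y$ ranges over the nonempty finite subsets of $X$. Then $X$ computes $\ch$. If $U$ is provably optimal, then $\PA+X$ is $\Pi_1$-complete.
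\end{thr}

\begin{proof}
Number the machines without input by $i\ge1$. We enumerate requests for a prefix-free machine $V$. Suppose machine $i$ halts in exactly $s$ steps. For each $j\ge1$, find by exhaustive search a set $D_{i,j}$ as in Lemma \ref{lmm:hit}, for this $s$ and for $d=i+2j+1$. For each $(x,k)\in D_{i,j}$, request a program of length $k-j$ for $x$. This length is positive, since $2^{-k}\le2^{-i-2j}$. The total weight of the requests is at most $\sum_{i,j\ge1}2^j2^{-i-2j}=1$, so $V$ exists by the Kraft--Chaitin theorem.

By optimality there is a constant $c\in\N$ with $\K(x)\le k-j+c$ for all $(x,k)\in D_{i,j}$. Hence no pair in $D_{i,c+1}$ belongs to a table. Put $d_i=i+2c+3$. We claim:
\begin{quote}
$(*)$ If $Y\cup\{\pi\}$ is a table and $Y$ is $d_i$-simple at time $t(\pi)$, then machine $i$ either halts in fewer than $t(\pi)$ steps or never halts.
\end{quote}
Indeed, if it halts in $s\ge t(\pi)$ steps, then $\pi\in P_s$. So $D_{i,c+1}$ meets the table $Y\cup\{\pi\}$, which is impossible.

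For each $i$, the table $X$ contains such $Y$ and $\pi$. To see this, use the hypothesis to choose a finite $Y\subseteq X$ with $|Y|\ge2^{d_i}(d_i+1)\K(Y|\ch)$. Since $\K(Y|\ch)\ge1$, we get $|Y|\ge2^{d_i}(\K(Y|\ch)+d_i)$. For all large $t$ we have $Y\subseteq P_t$ and $\K_t(Y|\ch_t)\le\K(Y|\ch)$, so $Y$ is $d_i$-simple at time $t$. As $X$ is infinite and each $P_t$ is finite, some $\pi\in X$ has $t(\pi)$ this large.

With oracle $X$ we can search for $Y$ and $\pi$, and then decide by $(*)$ whether machine $i$ halts. So $X$ computes $\ch$.

Now let $U$ be provably optimal. Lemma \ref{lmm:hit} is a finite counting argument, and it and the Kraft--Chaitin construction are carried out in $\PA$. Take for $c$ the constant that provable optimality supplies for $V$. Then $\PA$ proves $(*)$. Let machine $i$ be nonhalting, and take $Y$ and $\pi$ as above. Finitely many axioms of $\PA+X$ say that $Y\cup\{\pi\}$ is a table. By direct computation, $\PA$ verifies the value of $t(\pi)$, that $Y$ is $d_i$-simple at that time, and that machine $i$ has not halted by then. So $\PA+X$ proves that machine $i$ never halts. Every true $\Pi_1$ sentence is equivalent in $\PA$ to a statement of this form.
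\end{proof}

\begin{cor}\label{cor:sharp}
The conclusions of Theorem \ref{thr:sharp} hold for an infinite table $X$ in each of these cases:
\begin{enumerate}
\item[(i)] the fraction of $n$-bit strings covered by $X$ has upper limit $1$;
\item[(ii)] $X$ is enumerable with oracle $\ch$.
\end{enumerate}
In particular, let $U$ be provably optimal. If an extension of $\PA$ has a $\Sigma^0_2$ set of axioms and proves infinitely many true values of $\K$, then it is $\Pi_1$-complete.
\end{cor}

\begin{proof}
For (i), let $Y$ be the part of $X$ that concerns strings of length $n$, and suppose that it omits a fraction $\eta\le1/2$ of them. Since $\ch$ computes $\K$, we can describe $Y$ by $n$, the number of omitted strings, and the index of the omitted set among all sets of that size. With $h$ the binary entropy function,
\begin{equation}\label{eq:entropy}
\K(Y|\ch)\le h(\eta)2^n+O(n),\qquad |Y|\ge2^{n-1}.
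\end{equation}
The ratio tends to $0$ along any increasing sequence of lengths on which $\eta\to0$.

For (ii), the set $Y$ of the first $N$ pairs enumerated has $\K(Y|\ch)=O(\log N)$. For the last assertion, $\ch$ enumerates the equations $\K(x)=k$ that the theory proves and can discard the false ones, so (ii) applies.
\end{proof}

By (\ref{eq:entropy}), the tables of Corollary \ref{cor:calude} have $\inf_Y\K(Y|\ch)/|Y|\le2h(\eps)$ for $\eps\le1/2$. So the hypothesis of Theorem \ref{thr:sharp} cannot be relaxed to any positive bound on this infimum.

One question remains open. Among the oracles above $\ch$, which compute an infinite table that does not itself compute $\ch$? By Corollary \ref{cor:sharp}, $\ch$ alone does not. By Theorem \ref{thr:basis} and Corollary \ref{cor:calude}, adding any 2-random sequence is enough. We have proved that a 2-random sequence is necessary for completions, but not for tables.

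\end{document}
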